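# Entropic Causal Inference without the Low-Entropy Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take two categorical variables with $n$ states, related by $Y=f(X,E)$ for a random function $f$ and a hidden noise $E$. Kocaoglu et al. (2017a) orient such a pair by choosing the direction that needs less randomness. They conjectured that this principle holds for noise entropy up to $\log n+O(1)$. Published guarantees stop at $o(\log\log n)$. We show that no bound on the noise entropy is needed. First, when the laws of $X$ and $E$ are drawn uniformly from their simplices, the greedy algorithm of Kocaoglu et al. finds the true direction with probability tending to one, for every number of noise states. This includes $cn$ states, where the two scores differ by only $n^{-1/2+o(1)}$. Second, a simpler entropic score succeeds for every noise distribution, under a condition on the observed marginal of the cause.

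## 1 INTRODUCTION

Any joint distribution of two categorical variables can be generated as $Y=f(X,E)$, and also as $X=g(Y,\tilde E)$, with independent noise in both cases. Telling cause from effect therefore takes an extra principle. Entropic causal inference (Kocaoglu et al., 2017a) prefers the direction whose inputs have the smaller total entropy.

The method rests on the assumption that the true noise has low entropy. Since the noise is hidden, it matters how far this assumption can be stretched. Kocaoglu et al. conjecture that entropy $\log n+O(1)$ is admissible. Their guarantee for noise with $cn$ states (their Proposition 2) is conditional on this conjecture and on an oracle for an NP-hard problem. In practice they replace the oracle by a greedy algorithm. Compton et al. (2020) prove identifiability for constant entropy and ask how much noise the framework can handle. We study this question:

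*How noisy can the mechanism be before entropic causal inference picks the wrong direction?*

**Contributions.** For random mechanisms on large alphabets, we show that there is no such limit.

- We prove that the greedy algorithm is consistent for every number $m$ of noise states, under uniform priors on the cause and the noise (Theorem 2).
- We prove that a score based on the largest conditional entropy is consistent for every noise distribution, provided the cause is spread out and not flat (Theorem 1).
- We show that this last guarantee fails for nearly flat causes (Proposition 2).

Our results concern the population distribution and these two polynomial-time scores. The case of the NP-hard exact score with $m=n^{1+o(1)}$ remains open.

## 2 RELATED WORK

Discrete additive noise models (Peters et al., 2011) need an arithmetic structure on the states. Bayesian classifiers (Chalupka et al., 2016) are derived from a specific prior on the tables. The entropic rule needs neither.

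Kocaoglu et al. (2017a) prove identifiability when noise is measured by its cardinality. For Shannon entropy, Compton et al. (2020) view $f$ as a balls-and-bins experiment, as we do. They show that constant noise entropy forces entropy $\Omega(\log\log n)$ in the reverse direction, and they propose comparing the largest conditional entropies. Compton et al. (2022) extend this to $H(E)=o(\log\log n)$ and to graphs. These are the closest results to ours. They rely on a gap between the two directions that diverges with $n$.

Finding the least noise entropy is a minimum-entropy coupling problem, which is NP-hard (Kovačević et al., 2015). The greedy coupling is within about $1.22$ bits of optimal (Compton et al., 2023). Such a guarantee cannot decide a comparison whose margin tends to zero, so we analyze the greedy coupling directly. We use the minimum of the sorted marginals, which Kocaoglu et al. (2017b) use to analyze a two-phase variant. In one regime we also use a smoothed form of the profile bound of Compton et al. (2023) and Shkel and Yadav (2023).

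## 3 BACKGROUND

**Model.** The cause $X\sim p$ and the effect $Y=f(X,E)$ take values in $[n]$. The noise $E\sim q$ takes values in $[m]$ and is independent of $X$. The function $f:[n]\times[m]\to[n]$ is drawn uniformly at random, and we observe the resulting joint law $P$. Logarithms are natural, and $\phi(z)=-z\log z$. *With high probability* (whp) means with probability tending to one as $n\to\infty$.

**Greedy coupling.** Algorithm 1 of Kocaoglu et al. (2017a) takes nonnegative vectors of equal total mass. At step $k$ it finds the largest remaining entry of each vector. It calls the smallest of these values $r_k$ and subtracts $r_k$ from each of these entries. It stops when no mass is left. Applied to the conditionals $P(\cdot\mid x)$, it returns a valid noise law $r=(r_k)$ for the model $X\to Y$.

**Scores.** The *greedy score* of $X\to Y$ is $H(X)+H(r)$. The *conditional entropy score* is $H(X)+\max_xH(Y\mid X=x)$. The exact minimum input entropy lies between the two. Each rule outputs the direction with the smaller score. Subtracting $H(X,Y)$ from the scores leaves the *gaps*

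$$G_\to=H(r)-H(Y|X),\qquad W_\to=\max_xH(Y|X=x)-H(Y|X).$$

We define $G_\leftarrow$ and $W_\leftarrow$ symmetrically, ignoring states of probability zero. In each direction $G\ge W\ge0$. A rule is correct when its anticausal gap is the larger one.

## 4 A FLUCTUATION PERSPECTIVE

Write

$$\xi_x=np_x,\quad \kappa=n\|p\|_2^2,\quad s_e=nq_e,\quad \sigma=\|q\|_2,\quad S=n\sigma^2 .$$

In row $x$, a ball of weight $s_e$ falls into bin $f(x,e)$. The *load* of bin $y$ is $L_{xy}=nP(y|x)$. It is distributed as $L=\sum_es_eI_e$ with independent $I_e\sim\mathrm{Bernoulli}(1/n)$. Thus $\mathbb EL=1$ and $\operatorname{Var}L=(1-1/n)S$. Bayes' rule gives

$$nP(x|y)=\xi_xL_{xy}/Z_y,\qquad Z_y=\sum_xp_xL_{xy}=nP(y).$$

The same cause marginal multiplies every anticausal conditional. Le Priol et al. (2021, Lemma 1) use this fact, in logit form, to compare parameter distances. Here it serves to compare variances.

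A gap measures how far the extreme conditionals lie from the average one. Let $L^{<e}$ and $L^{>e}$ be the loads due to the balls before and after $e$. For a function $u$, define

$$g_e(l)=\mathbb E\big[u(l+s_e+L^{>e})-u(l+L^{>e})\big],\qquad v(u)=\frac1n\sum_e\operatorname{Var}g_e(L^{<e}).$$

The Doob martingale of $u(L)+\beta L$ has increments $(I_e-\frac1n)(g_e(L^{<e})+\beta s_e)$. Hence, for every real $\beta$,

$$\operatorname{Var}\big(u(L)+\beta L\big)\ge(1-\tfrac1n)\,v(u).\tag{1}$$

A row contains every ball exactly once, and as a result $\sum_yu(L_{xy})$ has variance at most $nv(u)$ (Lemma 2). The loads in a column are independent, so each contributes at least (1), rescaled by its $\xi_x$. Both theorems follow from making this comparison precise:

*Anticausal conditionals fluctuate more than causal ones, by a factor of at least $\sqrt\kappa$.*

## 5 THE CONDITIONAL ENTROPY SCORE

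### 5.1 Definitions

We call $p$ *$\varepsilon$-uneven* if $\max_x\xi_x\le\log^2n$, $\kappa\le1/\varepsilon$, and there are sets $A_1,A_2$ of $\lceil\varepsilon n\rceil$ states each with

$$\varepsilon\le\xi_x\quad\text{and}\quad(1+\varepsilon)\xi_x\le\xi_{x'}\le1/\varepsilon\qquad\text{for all }x\in A_1,\ x'\in A_2 .$$

Since $\kappa-1=\frac1n\sum_x(\xi_x-1)^2$, this implies $\kappa\ge1+\varepsilon^5/2$. A symmetric Dirichlet vector with any fixed parameter is whp $\varepsilon$-uneven for some fixed $\varepsilon$, by its representation as normalized Gamma variables.

### 5.2 Arbitrary Noise

**Theorem 1.** *Fix $\varepsilon,\eta>0$. Uniformly over $\varepsilon$-uneven causes, over $m$, and over all noise laws $q$, whp*

$$W_\leftarrow>(\sqrt\kappa-\eta)\,W_\to .$$

*In particular, the conditional entropy score selects the true direction whp.*

Constants matter only when $S=n^{o(1)}$. Elsewhere we combine an upper bound on $W_\to$ with the following estimate.

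**Proposition 1.** *In the setting of Theorem 1, whp $W_\leftarrow\ge c\sigma$, where $c>0$ depends only on $\varepsilon$.*

Some condition that excludes flat causes is necessary.

**Proposition 2.** *For every $n\ge3$ and $\delta\in(0,1)$, there are a noise law and a cause with $\max_x|\xi_x-1|\le\delta$ such that $\Pr(W_\leftarrow>W_\to)\le\frac12+\delta$.*

Appendix B contains the three proofs.

## 6 THE GREEDY SCORE

### 6.1 Any Number of Noise States

**Theorem 2.** *Draw $p$ and $q$ uniformly from their simplices, independently of each other and of $f$. Fix $\eta>0$. Uniformly over $m\ge1$, whp*

$$G_\leftarrow>(\sqrt2-\eta)\,G_\to .$$

*In particular, the greedy algorithm selects the true direction whp.*

The factor $\sqrt2$ is the limit of $\sqrt\kappa$ under this prior. The proof is in Appendices C and D. For $m\to\infty$, the only property of $q$ that it uses is $\max_eq_e\le(\log m)^2/m$.

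### 6.2 The Critical Regime

We outline the case $m=n^{1+o(1)}$, which contains $m=cn$. The greedy algorithm essentially matches the sorted conditionals entry by entry. The unmatched mass is an integral over thresholds $t$ of the fluctuations of the number of entries above $t$. By (1) and Minkowski's inequality, our lower bound on this mass in the anticausal direction is $\sqrt2$ times our upper bound in the causal direction.

Each unit of unmatched mass costs at most $(\frac12+o(1))\log n$ in the causal direction. In the anticausal direction it costs at least $(\frac12-o(1))\log n$. The reason is that the random cause spreads out the entries, so the remainders have relative size about $n^{-1/2}$.

## Conclusion

For random categorical mechanisms, the entropic rule does not owe its success to the noise being simple. Every causal conditional rearranges the same noise, while the anticausal conditionals are independent draws reweighted by the cause. This asymmetry survives at every noise level. Does the exact minimum-entropy coupling also detect it when $m=cn$? Does the greedy algorithm succeed for every noise law, as the conditional entropy score does?

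## A CONCENTRATION

This section collects the probabilistic tools. We use the following conventions.

- Constants $c,C>0$ may depend on the fixed parameters. The symbol $\ell$ denotes a fixed power of $\log n$. All three may change from line to line.
- *With overwhelming probability* (wop) means that the failure probability is eventually below every power of $1/n$.
- When a polynomially bounded variable satisfies a better bound wop, we apply inequalities to its truncation. This changes its moments by superpolynomially small amounts. Where such amounts could matter (Appendix B.3, Case 2), we truncate explicitly.
- To prove a uniform statement, it suffices to show that every sequence of instances has a subsequence along which it holds. We pass to subsequences freely.

The first lemma is a special case of the inequality of Carlen et al. (2006), tensorized over the balls.

**Lemma 1.** *Throw finitely many balls independently and uniformly into $n$ bins, and let $B_y$ be the set of balls in bin $y$. For nonnegative functions $F_y$,*

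$$\mathbb E\prod_yF_y(B_y)\le\prod_y\big(\mathbb EF_y(B_y)^2\big)^{1/2}.$$

*Proof.* Start with one ball. By homogeneity and continuity, assume $F_y(\emptyset)=1$, and let $t_y$ be the other value of $F_y$. Split the product below according to whether $t_y\ge1$, and use $\prod(1+z_y)\ge1+\sum z_y$ on each part:

$$\prod_y\Big(1+\frac{t_y^2-1}n\Big)\ge\Big(\frac1n\sum_y\max(t_y,1)^2\Big)\Big(\frac1n\sum_y\min(t_y,1)^2\Big)\ge\Big(\frac1n\sum_yt_y\Big)^2 .$$

For several balls, integrate them out one at a time. Each step replaces $F_y$ by a function of fewer balls with the same $L^2$ norm. ∎

We apply this to a row (balls $e$) or to the whole table (balls $(x,e)$). Taking $F_y$ to be an indicator gives (A1). Taking $F_y=e^{\lambda g}$ gives (A2), by expanding at $\lambda=0$ and by the usual proof of Bernstein's inequality.

- **(A1)** An event about one bin with probability at least $n^{-1+c}$ occurs in some bin wop.
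- **(A2)** $\operatorname{Var}\sum_yg(B_y)\le2n\operatorname{Var}g$. If $g\le B$ with $B\ge0$, then wop $\sum_yg(B_y)\le n\mathbb Eg+\ell(\sqrt{n\mathbb Eg^2}+B)$.

Note that $S\le s_{\max}\le n\sigma$. If $\max_x\xi_x\le\log^2n$, Bernstein's inequality gives wop, for all $x,y$,

$$|L_{xy}-1|\le\ell(\sqrt S+s_{\max}),\qquad|Z_y-1|\le\ell\sigma.\tag{2}$$

Next, let $U_x=\sum_yu(L_{xy})$. Revealing the balls of row $x$ in order gives a martingale with increments

$$g_e\big(L^{<e}_{x,f(x,e)}\big)-\frac1n\sum_yg_e(L^{<e}_{xy}).\tag{3}$$

Let $V_x$ be the sum of their conditional variances, and put $\gamma=\frac1n\sum_e\big(g_e(L^{<e})-\mathbb Eg_e(L^{<e})\big)^2$. Neither (1) nor the next lemma requires $\sum_es_e=n$.

**Lemma 2 (rows).** *We have $\operatorname{Var}U_x\le nv(u)$. If $\gamma\le\Gamma$ wop, then wop*

$$\max_xV_x\le(1+1/\log n)\,nv(u)+\ell\Gamma .$$

*If the increments (3) are at most $B$, then for all $w,z>0$,*

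$$\Pr\Big(\max_xU_x-\mathbb EU_1>\sqrt{2wz}+Bz,\ \ \max_xV_x\le w\Big)\le ne^{-z}.$$

*Proof.* The conditional variance of (3) is the empirical variance of $g_e(L^{<e}_{xy})$ over $y$. Therefore $V_x\le\sum_y\gamma(B_y)$, and $\mathbb E\gamma=v(u)$. This proves the first claim. For the second, apply (A2) to $\min(\gamma,\Gamma)$, whose second moment is at most $\Gamma v(u)$.

Freedman's (1975) inequality states that a martingale with increments at most $B$ reaches $a$ while its predictable variance is at most $w$ with probability at most $\exp(-a^2/(2w+2Ba/3))$. A union bound over the rows gives the last claim. ∎

**Lemma 3 (columns).** *Let $\Lambda$ be a sum of independent centered variables bounded by $B$ in absolute value. Let $w$ be its variance, and assume $B^2\log n/w\to0$. For fixed $\eta\in(0,1)$ and large $n$,*

$$\Pr\big(\Lambda\ge(1-\eta)\sqrt{2w\log n}\big)\ge n^{-1+\eta}.$$

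*Proof.* Kolmogorov's converse inequality (Ledoux and Talagrand, 1991, Lemma 8.1) gives $\Pr(\Lambda>t)\ge e^{-(1+\eta)t^2/2w}$. It applies once $t/\sqrt w$ is large enough and $tB/w$ is small enough, in terms of $\eta$ only. Finally, $(1+\eta)(1-\eta)^2\le1-\eta$. ∎

## B CONDITIONAL ENTROPY ANALYSIS

We first linearize the entropy of a column. We then prove Proposition 1, Theorem 1 and Proposition 2.

### B.1 Linearizing a Column

Fix a column and drop the index $y$. Let $H$ be its entropy, with $H=0$ if $Z=0$. Put $h=\mathbb E[ZH]\in[0,\log n]$ and $\Phi=Z(H-h)$, so that $\mathbb E\Phi=0$. Let $\rho(z)=z\log z-z+1$, which lies in $[0,(z-1)^2]$. Since $ZH=\sum_x\phi(p_xL_x)+Z\log Z$,

$$\Phi=\Lambda-\mathbb E\Lambda+\rho(Z)-\mathbb E\rho(Z),\qquad \Lambda=\sum_xp_x\big(\phi(L_x)+\beta_xL_x\big),\tag{4}$$

where $\beta_x=1-h-\log p_x$. Moreover $\mathbb E\rho(Z)\le\operatorname{Var}Z\le\kappa\sigma^2$.

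On $[0,n]$ we have $|\phi(z)|\le(1+\log n)|z-1|$. Also $p_x|\beta_x|\le\ell/n$ and $\mathbb E(Z-1)^4\le\ell\sigma^4$. It follows that $\mathbb E\Phi^2\le\ell\sigma^2$.

Because $\sum_yZ_y=n$, we have $H(X|Y)=h+\frac1n\sum_y\Phi_y$. By (A2) and Chebyshev's inequality, whp

$$|H(X|Y)-h|\le\sigma n^{-1/4}.\tag{5}$$

### B.2 Proof of Proposition 1

We first show that $\mathbb E|\Phi|\ge c\sigma$.

**Small $\sigma$.** Let $(L'_x)$ be an independent copy of $(L_x)$. Put $D_x=L_x-L'_x$ and $D^\phi_x=\phi(L_x)-\phi(L'_x)$. Symmetrization and Khintchine's inequality give, for $j=1,2$,

$$\mathbb E|\Lambda-\mathbb E\Lambda|\ge\frac cn\,\mathbb E\big\|(D^\phi_x+\beta_xD_x)_{x\in A_j}\big\|_2 .$$

Pair $A_1$ with $A_2$, and evaluate the two expectations on the same i.i.d. variables. Paired coefficients $\beta_x$ differ by at least $\log(1+\varepsilon)$. The triangle inequality yields

$$\mathbb E|\Lambda-\mathbb E\Lambda|\ge\frac cn\,\mathbb E\|(D_x)_{x\in A_1}\|_2\ge\frac cn\,\mathbb E\Big|\sum_{x\in A_1}D_x\Big| .$$

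The last sum has variance of order $n^2\sigma^2$. It consists of independent centered terms, one per ball, bounded by $n\sigma$. Its fourth moment is thus $O(n^4\sigma^4)$, and its first absolute moment is at least $cn\sigma$ by Hölder's inequality. By (4), $\mathbb E|\Phi|\ge c\sigma-C\sigma^2$. This settles the case $\sigma\le\sigma_0$ for a small constant $\sigma_0$.

**Large $\sigma$.** If $\sigma>\sigma_0$, the largest atom, say $q_1$, is at least $\sigma_0^2$. Let $\Phi_K$ and $Z_K$ be the values of $\Phi$ and $Z$ when the set of rows that send ball 1 to the column is forced to be $K$. Take distinct $x,x'\in A_1$, and let $a=\xi_xq_1$ and $a'=\xi_{x'}q_1$. Only the term $Z\log Z$ survives in the mixed difference, so

$$\Phi_{\{x,x'\}}-\Phi_{\{x\}}-\Phi_{\{x'\}}+\Phi_\emptyset\ge\frac{aa'}{Z_\emptyset+a+a'} .$$

The right side has expectation at least $c$, by Jensen's inequality and $\mathbb EZ_\emptyset\le1$. Each set $K$ occurs with probability at least $n^{-|K|}/4$. Summing over pairs with weight $n^{-2}$ gives $\mathbb E|\Phi|\ge c\ge c\sigma$.

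**Conclusion.** Put $\tau=\mathbb E|\Phi|/4$. Then $\mathbb E\Phi_+=2\tau$, and the event $\{H-h<\tau\}$ contributes at most $\tau\mathbb EZ=\tau$ to this expectation. By Cauchy–Schwarz,

$$\Pr(H-h\ge\tau)\ge\tau^2/\mathbb E\Phi^2\ge1/\ell .$$

Now (A1) and (5) finish the proof. ∎

### B.3 Proof of Theorem 1

Take $u=\phi$. Then $H(Y|X=x)=\log n+U_x/n$, and $nW_\to\le\max_xU_x-\sum_xp_xU_x$. Define

$$d(s,l)=\phi(s)+\phi(l)-\phi(s+l)=\int_0^s\!\!\int_0^l\frac{da\,db}{a+b}\le2\sqrt{sl}.$$

This function is increasing and concave in $l$, and $d(s,1)\le1+\log(1+n)$ for $s\le n$. The difference $g_e(0)-g_e(l)$ is the expectation of the same integral with $L^{>e}$ added to the denominator. Hence $0\le g_e(0)-g_e(l)\le d(s_e,l)$.

The partial loads of a row have average at most 1. So the increments (3) are at most $1+\log(1+n)$, and

$$V_x\le4n,\qquad\gamma\le4\max(L,1).\tag{6}$$

The rows are independent, so $\sum_xp_xU_x$ has variance at most $4\kappa$. Along a subsequence, one of three cases holds, with $\delta>0$ fixed.

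**Case 1: $S\ge n^\delta$.** Lemma 2 with $w=4n$ gives $W_\to\le C\sqrt{\log n/n}=o(\sigma)$ whp. Proposition 1 concludes.

**Case 2: $S\le n^{-\delta}$.** Call a ball *large* if $s_e>\sqrt S$, and let $L^\bullet$ be the load due to large balls. Then $\mathbb EL^\bullet\le\sqrt S$ and $\mathbb E(L^\bullet)^2\le2S$. By Bernstein's inequality, $a=L-L^\bullet-1$ satisfies $|a|\le\ell\sqrt S$ wop. Put

$$g=\rho(L)-\sum_{e\text{ large}}\rho(1+s_e)I_e .$$

Since $U_x=-\sum_y\rho(L_{xy})$, the sum of $g$ over row $x$ equals $-U_x$ plus a constant.

Write $g=g'+g''$ with $g'=\rho(L)-\rho(1+L^\bullet)$. When $|a|\le\frac12$, the identity $\rho'=\log$ gives

$$|g'|\le|a|\big(\log(1+L^\bullet)+2|a|\big),\qquad 0\le g''\le\sum_{e<e'\text{ large}}s_es_{e'}I_eI_{e'} .$$

Expanding the square shows that the last sum has second moment $O(S^2)$. Thus $\tilde g=g\,1\{|a|\le\ell\sqrt S\}$ satisfies $\tilde g\ge-\ell\sqrt S$ and $\mathbb E\tilde g^2\le\ell S^2$. It equals $g$ in every cell wop.

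By (A2), wop every row sum of $\tilde g$ is at least $n\mathbb E\tilde g-\ell(\sqrt nS+\sqrt S)$. The $p$-weighted average of these sums has variance at most $\ell S^2$. So whp $W_\to\le\ell\sigma(\sqrt S+n^{-1/2})=o(\sigma)$, and Proposition 1 concludes.

**Case 3: $\log S/\log n\to0$.** Now call a ball large if $s_e>n^{1/3}$. There are at most $n^{1/3+o(1)}$ of them. A superscript $\circ$ means that a quantity is computed from the other balls only, with $\beta_x$ unchanged. Wop $L^\circ\le\ell n^{1/3}$. Removing the large balls one at a time shows that

$$D:=\phi(L^\circ)+\sum_{e\text{ large}}\phi(s_e)I_e-\phi(L)\in\Big[0,\ \sum_{e\text{ large}}I_e\,d(s_e,L-s_eI_e)\Big].$$

Since $d(s,l)\le\ell(1+l)$, we get $\mathbb ED\le n^{-2/3+o(1)}$.

*Causal direction.* We have $U_x=U^\circ_x+\text{const}-\sum_yD_{xy}$. Apply Lemma 2 and (6) to $U_x^\circ$, with $z=\log n+\log\log n$. Apply Markov's inequality to $\sum_{x,y}p_xD_{xy}$. With $v^\circ=v^\circ(\phi)\le4$, whp

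$$W_\to\le(1+o(1))\sqrt{2v^\circ\log n/n}+n^{-0.6}.\tag{7}$$

If $v^\circ\le n^{-\delta}$ for a fixed $\delta>0$, then $W_\to=o(\sigma)$ and we are done. So assume $v^\circ=n^{-o(1)}$.

*Anticausal direction.* Write $\Lambda=\Lambda^\circ+\Lambda^\bullet-\sum_xp_xD_x$. Here $\Lambda^\bullet$ is linear in the indicators of the large balls, and its variance is at most $n^{-1+o(1)}$. Fix $\eta\in(0,\frac12)$. Let $\mathcal E$ be the event that

- $\Lambda^\bullet\ge\mathbb E\Lambda^\bullet-n^{-1/2-\eta/4}$, and
- the column receives at most $n^{0.35}$ large balls, no two from the same row.

By Cantelli's inequality, the first condition has probability at least $n^{-\eta/2-o(1)}$. The second fails with probability at most $n^{-1/3+o(1)}$. Hence $\Pr(\mathcal E)\ge n^{-\eta/2-o(1)}$.

On $\mathcal E$, at most $n^{0.35}$ of the $D_x$ are nonzero, and each is at most $\ell(1+L_x^\circ)$. Conditionally on the large balls, Bernstein's inequality gives $\sum_xp_xD_x\le n^{-0.6}$ wop.

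The sum $\Lambda^\circ$ is independent of $\mathcal E$. Its terms are bounded by $\ell n^{-2/3}$ wop, and by (1) its variance is at least $(1-1/n)\kappa v^\circ/n$. We combine Lemma 3 with (4) and (2), using $\mathbb ED\ge0$. With probability at least $n^{-1+\eta/2-o(1)}$,

$$H-h\ge(1-\eta-o(1))\sqrt{2\kappa v^\circ\log n/n}.$$

By (A1) and (5), $W_\leftarrow$ satisfies the same bound whp. Since $\eta$ is arbitrary, comparing with (7) proves the theorem. ∎

### B.4 Proof of Proposition 2

Fix $n$, let $q$ be uniform, and let $m\to\infty$, so that $S=n/m\to0$. Draw $\xi_x=1+\sqrt{S/n}\,\zeta_x$, where $\zeta$ is a standard Gaussian vector with its average removed. Use the uniform cause instead on the vanishing event that $\max_x|\xi_x-1|>\delta$.

By the multinomial central limit theorem, $(n^2P-1)/\sqrt S$ converges in law to a standard Gaussian matrix with its grand average removed. This limit is invariant under transposition. Let $R_x$ and $C_y$ be the squared norms of its centered rows and centered columns. A second-order expansion of the entropy gives

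$$\tfrac{2n}S(W_\leftarrow-W_\to)\ \Rightarrow\ \big(\operatorname{avg}_yC_y-\min_yC_y\big)-\big(\operatorname{avg}_xR_x-\min_xR_x\big).$$

The limit changes sign under transposition. It always agrees with one of $n^2$ quadratic forms, indexed by the minimizers $(x,y)$. Each form is nonzero on a $2\times2$ checkerboard of signs that avoids row $x$ and meets column $y$. So the limit is almost surely nonzero, and the success probability tends to $\frac12$. For large $m$, some realization of $p$ therefore satisfies the claim. ∎

## C GREEDY COUPLING

This section is deterministic. We bound the entropy of the greedy coupling from above and from below in terms of one quantity.

Let $\mu_i$ be vectors of total mass $n$, each sorted in decreasing order. Suppose each has at most $M$ nonzero entries, all at most $T$. Define

$$a_k=\min_i\mu_i(k),\quad b_k=\max_i\mu_i(k),\quad \Delta=n-\sum_ka_k,\quad N_i(t)=\#\{k:\mu_i(k)>t\}.$$

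Since $\#\{k:a_k>t\}=\min_iN_i(t)$, any function $\bar N$ with integral $n$ satisfies

$$\Delta=\int_0^\infty\big(\bar N(t)-\min_iN_i(t)\big)\,dt.\tag{8}$$

The sequence $r_k$ is nonincreasing. Before step $k$, at most $k-1$ entries of each vector have been touched, so $r_k\ge a_k$. After relabeling ties, entries are first touched in order. If step $k$ touches entry $j_k$ of $\mu_i$, then

$$\mathcal X_i:=\sum_k\phi(r_k)-\sum_j\phi(\mu_i(j))=\sum_kr_k\log\frac{\mu_i(j_k)}{r_k},\tag{9}$$

and every term is nonnegative. When the $\mu_i$ are $n$ times the conditionals, $nG$ is a weighted average of the $\mathcal X_i$.

**Lemma 4.** *For every $i$, $\ \mathcal X_i\le\Delta\log(2e^2MT/\Delta)$.*

*Proof.* Put $z_k=r_k-a_k$, so that $\sum_kz_k=\Delta$. The case $\Delta=0$ is trivial. After $M$ steps the remaining mass is at most $\Delta$, and each further step removes at least a fraction $1/M$ of it. So the law $(z_k/\Delta)$ on the positive integers has mean at most $2M$, and therefore entropy at most $\log(2eM)$.

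By subadditivity, $\phi(r_k)\le\phi(a_k)+\phi(z_k)$. Also $\phi(a_k)-\phi(\mu_i(k))\le(\mu_i(k)-a_k)\log(eT)$. Summing over $k$ gives the bound. ∎

The bound increases with $\Delta$ on $[0,2eMT]$, so we may replace $\Delta$ by an upper bound in that range.

**Lemma 5.** *Let $0<\tau_0<\tau_1$, $k_1=\#\{k:a_k>\tau_1\}$ and $K=\lceil\Delta/\tau_1\rceil$. Let $k_0\le k_1-K$, and assume*

$$b_j-a_{j+K}\le\tau_0\qquad\text{for all }j>k_0.\tag{10}$$

*Put $\Delta_{\rm top}=\sum_{j\le k_0}(b_j-a_j)$ and $\Delta_{\rm bot}=\sum_{j>k_1-K}(b_j-a_j)$. Then for every $i$,*

$$\mathcal X_i\ge\big(\Delta-\Delta_{\rm bot}-(1+T/\tau_1)\Delta_{\rm top}\big)\log(\tau_1/\tau_0).$$

*Proof.* Fix $i$. Each of the first $k_1$ steps removes more than $\tau_1$. Let $R$ be the number of *repeats* among them, meaning steps that touch an entry of $\mu_i$ that was touched before.

These $k_1$ steps remove at least $\sum_{j\le k_1}a_j$ from the first $k_1-R$ entries. Hence $R\tau_1\le\Delta$, and $R\le K$. Any entry $j$ touched during these steps is therefore first touched between steps $j$ and $j+K$. If $j>k_0$, it keeps a remainder of at most $\tau_0$ by (10), and it is not touched again up to step $k_1$.

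So all repeats concern the first $k_0$ entries. These entries are touched in $k_0+R$ steps, which include the first $k_0$ steps. It follows that $R\le R_0:=\lfloor\Delta_{\rm top}/\tau_1\rfloor$.

This holds for every vector. So for $R_0<j\le k_1$, entry $j-R_0$ of every vector has been touched by step $j$, and $r_j\le a_{j-R_0}$. Therefore $\sum_{j\le k_1}(r_j-a_j)\le R_0T$.

For $k_0<j\le k_1-K$, the remainder of entry $j$ after its first touch is at least $\mu_i(j)-r_j$. These remainders add up to at least $\Delta-\Delta_{\rm top}-\Delta_{\rm bot}-R_0T$. They are later removed in pieces of size at most $\tau_0$, from entries that initially exceeded $\tau_1$. Now apply (9). ∎

## D GREEDY ANALYSIS

This section proves Theorem 2. We first bound the unmatched mass in the causal direction, and then treat few, linearly many and many noise states.

Write $\xi_x=\omega_x/\bar\omega$, where the $\omega_x$ are independent standard exponentials with average $\bar\omega$. Whp $p$ is uneven and $\kappa=2+o(1)$. By Proposition 1, whp

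$$G_\leftarrow\ge W_\leftarrow\ge c\sigma\ge c/\sqrt m.\tag{11}$$

Along a subsequence, $m$ is constant or tends to infinity. In the second case, whp $q_{\max}\le(\log m)^2/m$, and we condition on such a $q$. We may also assume that one of the ranges of $m$ below holds throughout.

### D.1 Unmatched Mass in the Causal Direction

Let $T=\ell(1+s_{\max})$ bound the loads wop, as in (2). Write $v(t)=v(1\{\cdot>t\})$ and $J=\int_0^T\sqrt{v(t)}\,dt$.

**Lemma 6.** *Whp $\ \Delta_\to\le(1+o(1))J\sqrt{2n\log n}+\ell T(1+m/n)$.*

*Proof.* Use (8) with $\bar N=\mathbb EN_1$. The range $t>T$ contributes $o(1)$ wop. For fixed $t\le T$, apply Lemma 2 to $u=-1\{\cdot>t\}$. Here $g_e\in[-1,0]$, so we may take $B=1$ and $\Gamma=1+m/n$.

Let $w(t)$ be the resulting bound on $\max_xV_x$. Put $z=\log n+\log\log n$ and $\vartheta(t)=\sqrt{2w(t)z}+z$. Integrating the tail bound of Lemma 2 gives

$$\mathbb E\big(\bar N(t)-\min_xN_x(t)-\vartheta(t)\big)_+\le2\vartheta(t)/\log n .$$

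By Fubini's theorem and Markov's inequality, whp $\Delta_\to\le(1+o(1))\int_0^T\vartheta(t)\,dt$. ∎

### D.2 Few Noise States

**Constant $m$.** Lemma 4 with $M=m$ and $T=n$ gives $G_\to\le C$. The entropy of a column is at most its number of balls, so $h\le C$ by Cauchy–Schwarz.

Fix $k$. With probability bounded below, a column receives exactly $k$ balls, all of the form $(x,1)$ with $x\in A_1$. Its entropy is then at least $\log(\varepsilon^2k)$. By (A1) and (5), $W_\leftarrow\to\infty$ in probability.

**$m\to\infty$ and $m\le n^{1/5}$.** Whp no row has two colliding pairs of balls, since the expected number of such rows is $O(m^4/n)$. The $k+1$ heaviest balls then occupy at least $k$ bins in every row. So $a_k$ is at least the $(k+1)$-th largest weight, and $\Delta_\to\le s_{\max}$.

Lemma 4 with $M=m$ and $T=2s_{\max}$ gives $G_\to\le q_{\max}\log(Cm)=o(m^{-1/2})$. We conclude by (11).

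**$n^{1/5}\le m\le n^{1-\delta}$.** We have $\operatorname{Var}g_e(L^{<e})\le\Pr(L\ne0)\le m/n$, so $v(t)\le(m/n)^2$. As $T\le\ell n/m$, we get $J\le\ell$. Lemmas 4 and 6 give $G_\to\le\ell(n^{-1/2}+1/m)=o(m^{-1/2})$. We again conclude by (11).

### D.3 The Critical Regime $m=n^{1+o(1)}$

Here $S$ and $T$ are $n^{o(1)}$. If $J\le n^{-\delta}$ for a fixed $\delta>0$, Lemmas 4 and 6 give $G_\to=o(\sigma)$, and (11) concludes. So assume $J=n^{o(1)}$. The same lemmas give, whp,

$$nG_\to\le(\tfrac12+o(1))\log n\cdot J\sqrt{2n\log n}.\tag{12}$$

**Step 1: counting the entries of a column.** Let $N_y(t)$ be the number of entries of $nP(\cdot|y)$ above $t$. Wop all entries are at most $T'=\ell T$, and we take $T'\ge T\log^2n$. We have

$$N_y(t)=\#\{x:\omega_xL_{xy}>t\bar\omega Z_y\},$$

and wop both $\bar\omega$ and $Z_y$ are within $n^{-1/2+o(1)}$ of 1.

Without conditioning on $p$, the variables $\omega_xL_{xy}$ of a column are i.i.d. They have no atom in $(0,\infty)$, and their tail is $F(t)=\mathbb E[e^{-t/L};L>0]$. Apply Bernstein's inequality to the intervals whose endpoints lie on a grid of quantiles of mesh $1/n$. Wop, in every column and for every interval of $(0,\infty)$,

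$$|\text{count}-n\pi|\le\ell(\sqrt{n\pi}+1),\tag{13}$$

where $\pi$ is the probability of the interval.

For $z$ near 1, differentiation and Jensen's inequality give $|F(tz)-F(t)|\le C|z-1|\sqrt{F(t)}$. The second derivative of $z\mapsto F(tz)$ is also bounded there, uniformly in $t$. With (13), these two facts give wop, for all $y$ and $t\ge0$,

$$|N_y(t)-nF(t)|\le n^{o(1)}\big(\sqrt{nF(t)}+1\big),\tag{14}$$

$$N_y(t)=Q_y(t)+n\lambda(t)+O(n^{1/4+o(1)}).\tag{15}$$

Here $\lambda(t)=-t\bar\omega F'(t\bar\omega)\in[0,1]$, and

$$Q_y(t)=\sum_x\big(1\{L_{xy}>t/\xi_x\}-\lambda(t)\xi_xL_{xy}\big).$$

For (15), we applied (13) to the interval between $t\bar\omega$ and $t\bar\omega Z_y$.

**Step 2: the unmatched mass.** Condition on $p$ and fix $t$. The terms of $Q_y(t)$ are independent and bounded by $n^{o(1)}$ wop. By (1), the variance $w(t)$ of $Q_y(t)$ satisfies

$$w(t)\ge(1-\tfrac1n)\sum_xv(t/\xi_x).$$

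Wop $|Q_y-\mathbb EQ_y|\le n^{1/2+o(1)}$. So by (A2), wop the average of $Q_y(t)$ over $y$ is within $n^{o(1)}$ of its mean. If $w(t)\ge n^{0.9}$, we apply Lemma 3 and (A1) to $-Q_y(t)$. With $\bar N=\frac1n\sum_yN_y$ and any fixed $\eta>0$, (15) gives wop

$$\bar N(t)-\min_yN_y(t)\ge(1-\eta)\sqrt{2w(t)\log n}-n^{0.46}.$$

This also holds when $w(t)<n^{0.9}$, because the left side is nonnegative. By Fubini's theorem, whp it fails only for a set of $t\in[0,T']$ of superpolynomially small measure. Minkowski's integral inequality gives

$$\int_0^{T'}\Big(\sum_xv(t/\xi_x)\Big)^{1/2}dt\ge\Big(\sum_x\Big(\int_0^{T'}\!\sqrt{v(t/\xi_x)}\,dt\Big)^2\Big)^{1/2}\ge J\sqrt{\kappa n}.$$

By (8), whp

$$\Delta_\leftarrow\ge(\sqrt2-o(1))\,J\sqrt{2n\log n}.\tag{16}$$

**Step 3: the cost of that mass.** Fix a small $\delta>0$. We apply Lemma 5 with entry bound $T'$ and

$$\tau_1=n^{-\delta},\qquad\tau_0=n^{-1/2+6\delta},\qquad k_0=\lceil n^{1-4\delta}\rceil .$$

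By (8) and (14), $\Delta_\leftarrow\le n^{1/2+o(1)}$, so $K\le n^{1/2+\delta+o(1)}$. Since $\mathbb EL=1$, we have $F(\tau_1)\ge c\Pr(L\ge\frac12)\ge c/T$. Hence $k_1=n^{1-o(1)}$ and $k_0\le k_1-K$.

Suppose that (10) fails for some $j>k_0$, and put $t=a_{j+K}$. Then $\min_yN_y(t)<j+K$ and $\max_yN_y(t+\tau_0)\ge j$. By (14), $F(t)\ge n^{-5\delta}$ and

$$F(t+\tau_0)/F(t)\ge1-n^{-1/2+5\delta+o(1)}.$$

But $F(t+\tau_0)\le e^{-\tau_0/T}F(t)+\Pr(L>T)$, so this ratio is at most $1-n^{-1/2+6\delta-o(1)}$. This contradiction proves (10).

It remains to bound the two error terms. The number of indices $j$ with $a_j\le t<b_j$ is $\max_yN_y(t)-\min_yN_y(t)$.

- A threshold $t$ contributes to $\Delta_{\rm top}$ only if $\min_yN_y(t)<k_0$. So (14) gives $\Delta_{\rm top}\le n^{o(1)}\sqrt{k_0}=n^{1/2-2\delta+o(1)}$.
- It contributes to $\Delta_{\rm bot}$ only if $t<b_{k_1-K+1}$, which is at most $2\tau_1$ by (10). So $\Delta_{\rm bot}\le n^{1/2-\delta+o(1)}$.

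Lemma 5 now gives

$$nG_\leftarrow\ge(\tfrac12-7\delta)\log n\cdot\big(\Delta_\leftarrow-n^{1/2-\delta+o(1)}\big).$$

As $\delta$ is arbitrary, (12) and (16) prove the theorem in this regime.

### D.4 Many Noise States

Let $m\ge n^{1+\delta}$ with $\delta\in(0,1]$. Then $s_{\max}\le\sqrt S$, so by (2) all loads lie within $\ell\sqrt S$ of 1 wop.

In the causal direction, use (8) with $\bar N$ equal to the average over rows. The integrand vanishes outside an interval of length $\ell\sqrt S$. For each $t$ it is at most $\ell\sqrt n$ wop, by (A2). Hence whp $\Delta_\to\le\ell n\sigma$, and Lemma 4 gives

$$G_\to\le\ell\sigma\log m.\tag{17}$$

**$m\le n^{20}$.** Fix a smooth nonincreasing function $\theta$ that equals 1 on $(-\infty,-1]$, equals 0 on $[1,\infty)$, and satisfies $\theta'\le-c$ on $[-\frac12,\frac12]$. Put $\nu=n^{-\delta/10}$ and

$$\psi_t(z)=z\,\theta\big(\nu^{-1}\log(z/t)\big),\qquad\Psi_y(t)=\sum_x\psi_t(\xi_xL_{xy}/Z_y).$$

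The function $\psi_t$ is subadditive, because $\psi_t(z)/z$ is nonincreasing. So $\sum_k\psi_t(r_k)\ge\Psi_y(t)$ for all $y$. For $z\le n$, the integral $\int_0^{en}\psi_t(z)\,dt/t$ equals $\phi(z)$ plus a fixed multiple of $z$. Therefore

$$nG_\leftarrow\ge\int_1^2\Big(\max_y\Psi_y(t)-\sum_yP(y)\Psi_y(t)\Big)\frac{dt}t.\tag{18}$$

Whp, for every $t\in[1,2]$, both $\#\{x:|\log(\xi_x/t)|\le\nu/4\}$ and $\#\{x:|\log(\xi_x/t)|\le\nu\}$ are of order $n\nu$. Condition on such a $p$ and fix $t$. Then $B=\sum_x\xi_x\psi_t'(\xi_x)$ is $O(n)$. Expanding in $\log Z_y$ and using (2), wop

$$\Psi_y(t)=Q_y+B+O\big(\ell n\sigma\sqrt S/\nu^2\big),\qquad Q_y=\sum_x\big(\psi_t(\xi_xL_{xy})-Bp_xL_{xy}\big).$$

On the range $|L-1|\le\ell\sqrt S$, each term of $Q_y$ has slope at most $C/\nu$ in absolute value. At least $cn\nu$ terms have slope below $-c/\nu$ throughout that range. So the centered terms are bounded by $\ell\sqrt S/\nu$ wop, and

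$$\operatorname{Var}Q_y\ge cnS/\nu=cn^2\sigma^2/\nu .$$

Lemma 3 and (A1) give $\max_yQ_y-\mathbb EQ_1\ge cn\sigma/\sqrt\nu$ wop.

Moreover $|Q_y-\mathbb EQ_1|\le\ell n\sigma/\nu$ and $nP(y)=1+O(\ell\sigma)$ wop. By (A2), wop $\sum_yP(y)Q_y-\mathbb EQ_1=o(n\sigma)$. The error in the expansion of $\Psi_y$ is also $o(n\sigma)$, since $\sqrt S\le\ell n^{-\delta/2}$. Fubini's theorem and (18) give $G_\leftarrow\ge c\sigma n^{\delta/20}$ whp, which dominates (17).

**$m\ge n^{20}$.** Wop every entry $\xi_xL_{xy}/Z_y$ is within $m^{-0.4}$ of $\xi_x$. Whp the numbers $0,\xi_1,\dots,\xi_n$ are at least $n^{-3}$ apart. All columns are then sorted in the same order, and the first $n$ greedy steps touch each entry once.

The remainders are at most $2m^{-0.4}$, and they come from entries of size at least $m^{-0.15}/2$. By (9), $nG_\leftarrow\ge c\Delta_\leftarrow\log m$, where

$$\Delta_\leftarrow=\sum_x\xi_x\big(1-\min_yL_{xy}/Z_y\big).$$

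Since $\mathbb E(L-1)^4\le4S^2$, the Hölder and Paley–Zygmund inequalities give $\Pr(L\le1-c\sqrt S)\ge c$. By (A1), wop every row contains such a load. As $|Z_y-1|=o(\sqrt S)$, we obtain $\Delta_\leftarrow\ge cn\sqrt S$. Thus $G_\leftarrow\ge c\sqrt n\,\sigma\log m$, which dominates (17). This completes the proof of Theorem 2. ∎
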